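# THE EXACT SCOPE AND THE MINIMIZING PARAMETERS OF THE SPECTRAL RADIUS CONDITION FOR MODULUS-BASED ITERATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract** The one-point and two-point modulus-based matrix splitting methods for the linear complementarity problem converge when $\rho(|(\Omega+M)^{-1}N|+|(\Omega+M)^{-1}(\Omega-A)|)<1$. We determine the matrices $A$ for which this condition can be met, and minimize its left-hand side over all splittings $A=M-N$ and all positive diagonal $\Omega$. Every P-matrix has exactly one such $\Omega_*$ for which $C_*=(\Omega_*+A)^{-1}(\Omega_*-A)$ has zero diagonal. The condition can be met if and only if $A$ is a P-matrix and $\rho_*=\rho(|C_*|)<1$, and the minimum is then $\rho_*$. More generally, consider any stationary iteration whose nonlinearities act on the complementary pairs separately and whose fixed point is linear in these pairs. Its Lipschitz constant in every block maximum norm is at least $\min\{1,\rho_*\}$. When $\rho_*<1$, a simple iteration finds $\Omega_*$ from any start with factor $\rho_*^2$. The minimizing parameter for a prescribed M-splitting of an M-matrix is also determined.

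**Keywords** Linear complementarity problem, modulus-based method, parameter matrix, P-matrix, Cayley transform, maximum principle.

**MSC(2010)** 65F10, 90C33, 15B48.

## 1. Introduction

Given $A=(a_{ij})\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(A,q)$ asks for $z\in R^n$ with

$$z\ge0,\qquad r=Az+q\ge0,\qquad z^{\mathrm T}r=0.\tag{1.1}$$

It arises in quadratic programming, contact mechanics and option pricing. It is uniquely solvable for every $q$ exactly when $A$ is a P-matrix [6].

Modulus-based methods turn (1.1) into a fixed-point equation. They begin with van Bokhoven [4]. Dong and Jiang [9] and Hadjidimos and Tzoumas [15] added a scalar parameter, and Bai [1] introduced a splitting $A=M-N$ and a positive diagonal parameter matrix $\Omega$. Later variants include the two-step method [25], the general method [18], the two-sweep or two-point method [24] and relaxation methods [22, 26]. Much of their convergence theory rests on the condition

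$$\rho\big(|(\Omega+M)^{-1}N|+|(\Omega+M)^{-1}(\Omega-A)|\big)<1\tag{1.2}$$

or on an analogue of it.

The choice of parameters has been studied for particular classes. For symmetric positive definite matrices, Euclidean bounds are optimized in [9, 15] and, for the closely related Douglas–Rachford method, in [13]. For $H_+$-matrices, bounds built from comparison matrices are optimized in [8, 14]. Fang, Gu and Qiao [10], whose work is our starting point, state (1.2) and three related conditions for the two-point method with a general P-matrix. They obtain quasi-optimal parameters by minimizing upper bounds in two special cases. Parameter selection is still listed as an open challenge in the recent review [17].

Two questions underlie [10]. Which P-matrices can such conditions reach, and which parameters minimize the spectral radius itself? We answer both. Every P-matrix has a unique parameter $\Omega_*$ whose Cayley transform $C_*=(\Omega_*+A)^{-1}(\Omega_*-A)$ has zero diagonal. With $\rho_*=\rho(|C_*|)$, we prove the following.

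- Condition (1.2) can be met if and only if $A$ is a P-matrix with $\rho_*<1$. The pair $(M,\Omega)=(A,\Omega_*)$ then minimizes its left-hand side (Corollary 3.1, Theorem 3.3).
- Additional memory, several parameter matrices and other complementarity functions do not help. No separable scheme (Definition 2.1) has a Lipschitz constant below $\min\{1,\rho_*\}$ in a block maximum norm (Theorem 3.2).
- If $\rho_*<1$ and the iterates may be read with delays of up to $d$ steps, the same pair has the best actual worst-case rate among all $(M,\Omega)$, up to a factor $1+1/d$ in the iteration count (Theorem 3.4).
- If $\rho_*\le1-\varepsilon$, a nearly minimizing $\Omega$ is found with a number of matrix inversions polynomial in $n$ and $\log(1/\varepsilon)$ (Theorem 3.5).

Theorems 3.6 and 3.7 treat prescribed splittings. All comparisons are per step and ignore the cost of a step. We do not claim that $\Omega_*$ minimizes the asymptotic factor of the iteration without delays.

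Several ingredients have antecedents. For fixed $\Omega$, the optimality of $M=A$ is the optimality of the midpoint preconditioner in interval analysis [20]. The Cayley transform is used to test the P-property in [16, 23]. A zero diagonal corresponds to reflection-free ports in wave digital filters [11], and our existence proof is a convexity argument of the kind used in [2]. The parameter update resembles the cavity update of [21], and the treatment of delays adapts an argument of Chazan and Miranker [5]. To our knowledge, the extremal properties of $\Omega_*$ and the maximum principle from which they follow are new.

Section 2 fixes the notation. Section 3 contains the theorems, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminary

Throughout, $\Omega=\mathrm{diag}(\omega_i)$ is positive diagonal. A pair $(M,\Omega)$ is *admissible* if $\Omega+M$ is nonsingular. We put $N=M-A$ and

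$$F=(\Omega+M)^{-1}N,\qquad G=(\Omega+M)^{-1}(\Omega-A).$$

When $\Omega+A$ is nonsingular, we also put

$$C_\Omega=C_\Omega(A)=(\Omega+A)^{-1}(\Omega-A)=2(\Omega+A)^{-1}\Omega-I.$$

Then $C_\Omega=(I-F)^{-1}G$. The substitution $z=|x|+x$, $r=\Omega(|x|-x)$ leads to the following methods. The usual constant $\gamma$ only rescales $x$ and is taken to be $1$.

**Method 2.1** ([1]). $\quad(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-A)|x^{(k)}|-q.$

**Method 2.2** ([24]). $\quad(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-A)|x^{(k-1)}|-q.$

Their errors are majorized by nonnegative matrices with spectral radii

$$\mu_1(M,\Omega)=\rho(|F|+|G|),\qquad \mu_2(M,\Omega)=\rho\begin{pmatrix}|F|&|G|\\ I&O\end{pmatrix}.$$

Absolute values and inequalities are entrywise. We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $\|x\|_h=\max_i|x_i|/h_i$ for $h>0$. A P-matrix has positive principal minors. An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. An $H_+$-matrix has a positive diagonal part $D$ and satisfies $\rho(|I-D^{-1}A|)<1$. An M-splitting is one in which $M$ is an M-matrix and $N\ge O$.

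**Lemma 2.1** ([3]). *Let $T\ge O$ and $\theta>0$. Then $Tv=\rho(T)v$ for some nonzero $v\ge0$, called a Perron vector. We have $\rho(T)<\theta$ if and only if $Th<\theta h$ for some $h>0$. If $Tg\ge\theta g$ for some nonzero $g\ge0$, then $\rho(T)\ge\theta$. If $T$ is irreducible, its left and right Perron vectors are positive.*

**Lemma 2.2** ([12]). *$A$ is a P-matrix if and only if every $z\neq0$ has an index $i$ with $z_i(Az)_i>0$.*

For $p\in\{1,2\}$ and $\theta>0$, set $S_\theta=\theta^{-1}|F|+\theta^{-p}|G|$. Then

$$\mu_p(M,\Omega)<\theta\iff\rho(S_\theta)<1.\tag{2.1}$$

This is clear for $p=1$. For $p=2$, positive $h,h'$ with $|F|h+|G|h'<\theta h$ and $h<\theta h'$ exist exactly when some $h>0$ satisfies $S_\theta h<h$. In particular, $\mu_1<1$ if and only if $\mu_2<1$. By continuity, $\rho(S_\theta)=1$ when $\theta=\mu_p>0$.

The next lemma describes a change of parameter.

**Lemma 2.3.** *For two parameters $\Omega,\Omega'$ and vectors $x,y,u$, put*

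$$E=\tfrac12(I-\Omega'^{-1}\Omega),\qquad s=E(u-y),\qquad(x',y',u')=(x+s,\;y+s,\;u-s).$$

*If $(\Omega+M)y=Nx+(\Omega-A)u$, then $(\Omega'+M)y'=Nx'+(\Omega'-A)u'$.*

**Proof.** The first equation reads $\Omega(u-y)=M(u+y)-N(u+x)$. The two sums are unchanged by the substitution, and $\Omega'(u'-y')=\Omega(u-y)$. □

Finally we define the class of iterations to which our lower bound applies. Let $\Gamma=\{(a,b):a\ge0,\ b\ge0,\ ab=0\}$.

**Definition 2.1.** Let $X=(X_0,\dots,X_n)\in R^{m_0}\times\dots\times R^{m_n}$, where $m_0=0$ is allowed. Consider

$$X^{(k+1)}=\Phi(X^{(k)})+Kq,\qquad\Phi(X)=\sum_{i=0}^n\Phi_i(X_i).$$

Here $K$ and $\Phi_0$ are linear, $\Phi_1,\dots,\Phi_n$ are arbitrary maps into the whole state space, and none of them depends on $q$. This is a *separable scheme* for $A$ if there is a linear map

$$\Lambda(z,r)=\big(\Lambda_0(z,r),\Lambda_1(z_1,r_1),\dots,\Lambda_n(z_n,r_n)\big)$$

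with two properties: $\Lambda(z,r)$ is a fixed point whenever (1.1) holds, and each of $\Lambda_1,\dots,\Lambda_n$ is one-to-one on $\Gamma$.

A *block maximum norm* is $\|X\|=\max_i\|X_i\|$, with an arbitrary norm on each block. A *majorant* is a matrix $T\ge O$ with $|\Phi(X)-\Phi(X')|\le T|X-X'|$ for all $X,X'$.

Method 2.1 is separable, with $X_i=x_i$ and $\Lambda_i(a,b)=\frac12(a-b/\omega_i)$. So is Method 2.2, with $X_i=(x_i^{(k)},x_i^{(k-1)})$, and so are the methods of [18, 22, 26] with constant parameters. Another example is

$$(z,r)\leftarrow(z,r)-K_1(r-Az-q)-K_2\,\phi(z,r),$$

where $K_1,K_2$ are any matrices and $\phi$ applies any complementarity function to each pair.

## 3. Main results

We first construct the parameter.

**Lemma 3.1.** *Every P-matrix $A$ has exactly one positive diagonal matrix $\Omega_*=\Omega_*(A)=\mathrm{diag}(\omega_i^*)$ for which $C_*=C_{\Omega_*}$ has zero diagonal. Both $\Omega_*$ and $\rho_*(A)=\rho(|C_*|)$ depend continuously on $A$.*

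**Proof.** Write $\omega_i=\exp\xi_i$ and expand the determinant in principal minors:

$$f(\xi):=\log\det(\Omega+A)-\frac12\sum_i\xi_i=\log\sum_{\eta\in\{\pm1/2\}^n}a_\eta\exp(\eta^{\mathrm T}\xi).\tag{3.1}$$

Here $a_\eta>0$ is the principal minor on $\{i:\eta_i<0\}$, the empty minor being $1$. Hence $f(\xi)\ge\frac12\|\xi\|_1+\min_\eta\log a_\eta$.

The Hessian of $f$ is the covariance matrix of a distribution that gives positive mass to every $\eta$, so it is positive definite. Thus $f$ has exactly one critical point. Since

$$\partial_if=\omega_i[(\Omega+A)^{-1}]_{ii}-\tfrac12=\tfrac12(C_\Omega)_{ii},$$

this point gives $\Omega_*$. Continuity follows from the implicit function theorem. □

Lemma 2.2 does not say where its index is located. The following theorem shows that if the index can always be found by maximizing norms of the pairs $(z_i,(Az)_i)$, then $\rho_*<1$.

**Theorem 3.1.** *Let $A\in R^{n\times n}$ and $0\le\theta<1$. Suppose there are norms $\nu_1,\dots,\nu_n$ on $R^2$ such that, for every $z\in R^n$, $r=Az$ and every $i$,*

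$$z_ir_i\le0\quad\Longrightarrow\quad\nu_i(z_i,r_i)\le\theta\max_j\nu_j(z_j,r_j).\tag{3.2}$$

*Then $A$ is a P-matrix and $\rho_*(A)\le\theta$.*

**Proof.** If $z\ne0$, an index attaining the maximum in (3.2) must have $z_ir_i>0$. So $A$ is a P-matrix. The bound is proved in two steps.

I) Assume that $\rho_*=\rho_*(A)\le1$. Let $C_*=(c_{ij})$, and let $v$ be a Perron vector of $|C_*|$. Put

$$b_j=\max\{\nu_j(2v_j,0),\ \nu_j(0,2\omega_j^*v_j)\},$$

and choose $i$ with $b_i=\max_jb_j>0$. Define

$$u_j=v_j\,\mathrm{sgn}(c_{ij})\quad(j\ne i),\qquad u_i=\pm\rho_*v_i,$$

$$y=C_*u,\qquad z=u+y,\qquad r=\Omega_*(u-y).$$

The equation $y=C_*u$ is equivalent to $r=Az$.

Since $|u|\le v$ and $|y|\le v$, the point $(u_j,y_j)$ lies in the square $[-v_j,v_j]^2$. The corners of this square correspond to $(z_j,r_j)=\pm(2v_j,0)$ and $\pm(0,2\omega_j^*v_j)$. By convexity,

$$\nu_j(z_j,r_j)\le b_j\le b_i\quad\text{for all }j.$$

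Because $c_{ii}=0$, we have $y_i=\rho_*v_i$ for either sign of $u_i$. The two signs give

$$(z_i,r_i)=\rho_*(2v_i,0)\qquad\text{and}\qquad(z_i,r_i)=-\rho_*(0,2\omega_i^*v_i).$$

In both cases $z_ir_i=0$, and in one of them $\nu_i(z_i,r_i)=\rho_*b_i$. Now (3.2) gives $\rho_*\le\theta$.

II) It remains to exclude $\rho_*(A)>1$. For $0\le t<1$, the matrix $A_t=(1-t)A+tI$ satisfies (3.2) with the norms

$$(a,b)\mapsto\nu_i\Big(a,\frac{b-ta}{1-t}\Big),$$

because $z_i(A_tz)_i\le0$ implies $z_i(Az)_i\le0$. Hence $A_t$ is a P-matrix, and $\rho_*(A_t)\neq1$ by I). The function $\rho_*(A_t)$ is continuous on $[0,1]$, and $\rho_*(A_1)=\rho_*(I)=0$. Therefore $\rho_*(A)<1$. □

We now show that every contractive separable scheme yields such a maximum principle.

**Theorem 3.2.** *Let $A\in R^{n\times n}$. If a separable scheme for $A$ has Lipschitz constant $\theta<1$ in a block maximum norm, then (3.2) holds for suitable norms. Hence $A$ is a P-matrix and $\rho_*(A)\le\theta$. In particular, every majorant $T$ of a separable scheme for a P-matrix $A$ satisfies*

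$$\rho(T)\ge\min\{1,\rho_*(A)\}.$$

**Proof.** If every pair $(z_i,r_i)$ lies in $\Gamma$, then (1.1) holds with $q=r-Az$. The fixed-point property gives

$$\sum_{i=1}^n\Phi_i(\Lambda_i(z_i,r_i))=\Psi(z,r):=\Lambda(z,r)-\Phi_0\Lambda_0(z,r)-K(r-Az),$$

and $\Psi$ is linear on $R^{2n}$.

The set of differences of two points of $\Gamma$ is $Q=\{(a,b):ab\le0\}$. Suppose every $(z_i,r_i)$ lies in $Q$, and write $(z_i,r_i)=w_i-w_i'$ with $w_i,w_i'\in\Gamma$. Apply the Lipschitz bound to the states $(Y,\Lambda_1w_1,\dots,\Lambda_nw_n)$ and $(0,\Lambda_1w_1',\dots,\Lambda_nw_n')$, where $Y\in R^{m_0}$ is arbitrary. This gives

$$\|\Phi_0Y+\Psi(z,r)\|\le\theta\max\Big\{\|Y\|,\ \max_{j\ge1}\|\Lambda_j(z_j,r_j)\|\Big\}.\tag{3.3}$$

Since $\Lambda_i$ is one-to-one on $\Gamma$, it vanishes on the closed cone $Q$ only at $0$. So $B_i=\{w\in Q:\|\Lambda_iw\|\le1\}$ is compact. It is also symmetric and spans $R^2$. Its convex hull is therefore the unit ball of a norm $\nu_i$, and

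$$\|\Lambda_iw\|\le\nu_i(w)\ \text{ on }R^2,\qquad\|\Lambda_iw\|=\nu_i(w)\ \text{ on }Q.$$

The left-hand side of (3.3) is a seminorm in $(Y,z,r)$. It is at most $\theta$ on $\{\|Y\|\le1\}\times B_1\times\dots\times B_n$, hence also on the convex hull of this set, which is the product of the convex hulls. Thus, for all $Y,z,r$,

$$\|\Phi_0Y+\Psi(z,r)\|\le\theta\max\Big\{\|Y\|,\ \max_j\nu_j(z_j,r_j)\Big\}.$$

Take $r=Az$ and $Y=\Lambda_0(z,r)$. The left-hand side becomes $\|\Lambda(z,r)\|$, which is at least $\|Y\|$. As $\theta<1$, it follows that

$$\|\Lambda(z,r)\|\le\theta\max_j\nu_j(z_j,r_j).$$

If $z_ir_i\le0$, then $\nu_i(z_i,r_i)=\|\Lambda_i(z_i,r_i)\|\le\|\Lambda(z,r)\|$. This proves (3.2), and Theorem 3.1 applies.

Finally, if $\rho(T)<\theta<1$, choose $h>0$ with $Th<\theta h$. Then $\Phi$ has Lipschitz constant at most $\theta$ in $\|\cdot\|_h$, which is a block maximum norm. □

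**Corollary 3.1.** *For $A\in R^{n\times n}$, the following are equivalent:*

*(i) $A$ is a P-matrix and $\rho_*(A)<1$;*

*(ii) some admissible pair $(M,\Omega)$ satisfies (1.2);*

*(iii) some separable scheme for $A$ is a contraction in some block maximum norm;*

*(iv) the maximum principle (3.2) holds for some norms and some $\theta<1$.*

*In this case, $\rho_*(A)$ is the infimum of the constants in (iii), and also of those in (iv).*

**Proof.** The pair $(A,\Omega_*)$ gives (i)$\Rightarrow$(ii), and Lemma 2.1 gives (ii)$\Rightarrow$(iii). For this pair, Lemma 2.1 yields every constant above $\rho_*$. Theorems 3.2 and 3.1 give (iii)$\Rightarrow$(iv)$\Rightarrow$(i) without increasing the constant. □

**Remark 3.1.** (i) Each of the four conditions in [10, Lemma 3.1] implies (1.2). If $\rho_*<1$, all four hold at $(A,\Omega_*)$ in a suitable norm $\|\cdot\|_h$. So all four reach exactly the class in Corollary 3.1.

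(ii) Suppose a method cycles through $l$ modulus steps with majorants $T_1,\dots,T_l$, as in [25]. The steps may use different splittings and parameters, with $x$ converted componentwise between them. Running the $l$ stages simultaneously gives a separable scheme with a block cyclic majorant. Hence, for a P-matrix, $\rho(T_l\cdots T_1)\ge\min\{1,\rho_*\}^l$.

(iii) Consider an implicit method $X^{(k+1)}=\Phi'(X^{(k)})+\Phi''(X^{(k+1)})+Kq$, where $\Phi'+\Phi''$ defines a separable scheme and the two parts have majorants $T',T''$. The conditions $\rho(T'')<1$ and $\rho((I-T'')^{-1}T')<1$ give $(I-T'-T'')^{-1}\ge O$, that is, $\rho(T'+T'')<1$. They therefore also force $\rho_*<1$, although we do not bound the factor per implicit sweep.

**Corollary 3.2.** *The class of P-matrices with $\rho_*<1$ contains all $H_+$-matrices. On this class, $\rho_*$ is unchanged by principal pivot transforms, including inversion, and by positive row and column scalings. It does not increase when a nonnegative diagonal matrix is added or a principal submatrix is taken.*

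**Proof.** For an $H_+$-matrix, $\mu_1(D,D)=\rho(|I-D^{-1}A|)<1$. For the other statements it suffices to show that (3.2) is preserved with the same $\theta$. Pivoting exchanges $z_i$ and $r_i$ for some indices, and scaling multiplies them by positive numbers. Both operations can be absorbed into the norms. A diagonal addition is handled as in step II) of Theorem 3.1. For a principal submatrix, extend $z\ne0$ by zeros; by (3.2), the maximum is attained at a retained index. □

We return to Methods 2.1 and 2.2. The next lemma gives the sharper information needed for two points and for uniqueness.

**Lemma 3.2.** *Let $0<\theta\le1$ and $v\ge0$. Let $\mathcal S$ be a set of pairs $(u,y)$ with $|u|\le v$ and $|y|\le\theta v$. Suppose that, for each $i$ and each sign, $\mathcal S$ contains a pair with $(u_i,y_i)=(\pm v_i,\theta v_i)$. With the notation of Lemma 2.3, put $g=(\theta(I-E)+|E|)v$. Then, on $\mathcal S$,*

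$$\max|y_i'|=g_i,\qquad\theta v\le g,\qquad\theta|u'|\le g-(1-\theta^2)|E|v.$$

**Proof.** The matrix $I-E$ is positive diagonal, and

$$y'=(I-E)y+Eu,\qquad u'=(I-E)u+Ey.$$

The first identity gives the maximum. The second gives $\theta|u'|\le\theta(I-E)v+\theta^2|E|v$. Finally, $g-\theta v=(|E|-\theta E)v\ge0$. □

**Theorem 3.3.** *Let $A$ be a P-matrix and $p\in\{1,2\}$. Over all admissible pairs,*

$$\inf\mu_p(M,\Omega)=\min\{1,\rho_*\}^{1/p}.$$

*If $\rho_*<1$, the infimum is attained at $(A,\Omega_*)$. If moreover $n\ge2$ and $A$ is irreducible, it is attained nowhere else.*

**Proof.** We have $\mu_p(A,\Omega)=\rho(|C_\Omega|)^{1/p}$. This equals $\rho_*^{1/p}$ at $\Omega_*$, and it tends to $1$ for $\Omega=\omega I$ as $\omega\to\infty$. The lower bound is trivial if $\rho_*=0$, and it follows from Theorem 3.2 if $\rho_*\ge1$.

Let $0<\rho_*<1$, let $(M,\Omega)$ be admissible, and let $v$ be a Perron vector of $|C_*|$. Since $C_*$ has zero diagonal, the pairs $(u,y)=(u,C_*u)$ with $|u|\le v$ satisfy the hypothesis of Lemma 3.2 with constant $\rho_*$. They also satisfy $(\Omega_*+M)y=Ny+(\Omega_*-A)u$. Passing from $\Omega_*$ to $\Omega$ by Lemma 2.3 gives $y'=Fy'+Gu'$. With $\theta=\rho_*^{1/p}$, we obtain

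$$g\le|F|g+\rho_*^{-1}|G|\big(g-(1-\rho_*^2)|E|v\big)\le S_\theta g.\tag{3.4}$$

As $g\ge\rho_*v$ is nonzero, $\rho(S_\theta)\ge1$. So $\mu_p(M,\Omega)\ge\theta$ by (2.1).

Now suppose that $A$ is irreducible and $\mu_p(M,\Omega)=\theta$. Inversion preserves block triangular form, so $C_*$ and $C_\Omega=(I-F)^{-1}G$ are irreducible. Consequently $v>0$, $g>0$, and $S_\theta$ is irreducible with spectral radius $1$. Multiplying (3.4) by a positive left Perron vector of $S_\theta$ shows that both inequalities are equalities. Thus

$$(\theta^{-1}-1)|F|g=0,\qquad|G|\,|E|\,v=0.$$

The first equation gives $F=O$, that is, $M=A$. Then $|G|$ is irreducible and has no zero column, so the second gives $E=O$, that is, $\Omega=\Omega_*$. □

Method 2.2 is obtained from Method 2.1 by reading some entries one step late. When all delay patterns are allowed, $\rho_*$ governs the actual convergence. For an integer $d\ge1$, consider

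$$x_i^{(k+1)}=\sum_j\Big(F_{ij}\,x_j^{(k-d_{ij})}+G_{ij}\,\big|x_j^{(k-d'_{ij})}\big|\Big)-[(\Omega+M)^{-1}q]_i,\tag{3.5}$$

where $d_{ij},d_{ij}'\in\{0,\dots,d\}$ may depend on $k$. For a P-matrix $A$, let $x^*$ be the fixed point. Let $R_d(M,\Omega)$ be the infimum of all $\theta>0$ for which there is a constant $c$ with

$$\|x^{(k)}-x^*\|\le c\,\theta^k\max_{-d\le l\le0}\|x^{(l)}-x^*\|$$

for all $k\ge0$, all $q$, all delays and all initial vectors.

**Theorem 3.4.** *Let $A$ be a P-matrix and $d\ge1$. Every admissible pair satisfies $R_d(M,\Omega)\ge\min\{1,\rho_*\}^{1/d}$. If $\rho_*<1$, then $R_d(A,\Omega_*)\le\rho_*^{1/(d+1)}$. In particular, some pair has $R_d<1$ if and only if $\rho_*<1$.*

**Proof.** Let $\rho_*<\theta<1$, and choose $h>0$ with $|C_*|h<\theta h$. For the pair $(A,\Omega_*)$, each error in $\|\cdot\|_h$ is at most $\theta$ times the largest of the preceding $d+1$ errors. This proves the upper bound.

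For the lower bound, we may assume that $\bar\rho=\min\{1,\rho_*\}>0$. Take $q=-Ae$, so that $x^*=e/2>0$. Give the delay $d-1$ to those entries of $F$ and $G$ whose sign is $(-1)^d$, and the delay $d$ to the others. Split $|F|+|G|=T_1+T_2$ accordingly.

The spectral radius of $\lambda^{-d}T_1+\lambda^{-d-1}T_2$ is at least $\mu_1/\bar\rho\ge1$ at $\lambda=\bar\rho^{1/d}$, and it tends to $0$ as $\lambda\to\infty$. So it equals $1$ at some $\lambda\ge\bar\rho^{1/d}$. Let $v$ be a corresponding Perron vector. By the choice of delays,

$$x^{(k)}=x^*+\varepsilon(-\lambda)^kv,\qquad k\ge-d,$$

satisfies (3.5) as long as these vectors are positive. For small $\varepsilon$, this holds over any prescribed number of steps. Hence $R_d\ge\lambda$. □

Next we compute $\Omega_*$. Define

$$\sigma_i(\Omega)=\frac1{[(\Omega+A)^{-1}]_{ii}}-\omega_i,\qquad t_i=\frac{\omega_i-\omega_i^*}{\omega_i+\omega_i^*},\qquad\tau(\Omega)=\max_i|t_i|<1.$$

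**Theorem 3.5.** *Let $A$ be a P-matrix with $\rho_*<1$.*

*(i) For any positive diagonal $\Omega^{(0)}$, the matrices $\Omega^{(k+1)}=\mathrm{diag}(\sigma_i(\Omega^{(k)}))$ are positive diagonal, and*

$$\tau(\Omega^{(k+1)})\le\rho_*^2\,\tau(\Omega^{(k)}).$$

*(ii) Every $\Omega$ satisfies $\rho(|C_\Omega|)\le(\rho_*+\tau)/(1-\rho_*\tau)$, where $\tau=\tau(\Omega)$.*

*(iii) Given $\varepsilon\in(0,1)$ with $\rho_*\le1-\varepsilon$, a parameter with $\rho(|C_\Omega|)\le\rho_*+\varepsilon/2$ can be found in real arithmetic from $O(n^2\log(2n/\varepsilon))$ inverses and determinants of matrices $\Omega+A$.*

**Proof.** (i) Fix $i$, and let $z=(\Omega+A)^{-1}e_i$ and $r=Az$. For $j\ne i$ we have $r_j=-\omega_jz_j$. Hence $z_ir_i>0$ by Lemma 2.2, and $\sigma_i=r_i/z_i>0$. Put

$$u=\tfrac12(z+\Omega_*^{-1}r),\qquad y=\tfrac12(z-\Omega_*^{-1}r)=C_*u,\qquad t_i'=\frac{\sigma_i-\omega_i^*}{\sigma_i+\omega_i^*}.$$

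Then $|u_j|=|t_j|\,|y_j|$ for $j\ne i$, while $|y_i|=|t_i'|\,|u_i|$ and $u_i\neq0$.

Let $\rho_*<\theta<1$, and choose $h>0$ with $|C_*|h<\theta h$. For $j\ne i$ we get $|u_j|/h_j\le\tau\theta\|u\|_h$, so $\|u\|_h=|u_i|/h_i$. Since $C_*$ has zero diagonal,

$$\frac{|y_i|}{h_i}\le\theta\max_{j\ne i}\frac{|u_j|}{h_j}\le\theta^2\tau\,\frac{|u_i|}{h_i}.$$

Letting $\theta\downarrow\rho_*$ gives $|t_i'|\le\rho_*^2\tau$.

(ii) Apply Lemma 2.3 from $\Omega_*$ to $\Omega$ with $M=A$. Here $(I-E)^{-1}E=\Theta:=\mathrm{diag}(t_i)$, and therefore

$$C_\Omega=(I-E)(C_*+\Theta)(I+\Theta C_*)^{-1}(I-E)^{-1}.$$

Up to this diagonal similarity, $|C_\Omega|$ is bounded by $(|C_*|+\tau I)(I-\tau|C_*|)^{-1}$. The spectral radius of the latter matrix is the stated bound.

(iii) One step of (i) gives $\tau\le1-\varepsilon$. This places $(\log\omega_i^*)_i$ in a known cube of half-width $\log(2/\varepsilon)$. Moreover,

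$$(C_\Omega)_{ii}=\frac{\omega_i-\sigma_i}{\omega_i+\sigma_i}=\frac{t_i-t_i'}{1-t_it_i'}.\tag{3.6}$$

So the convex function $f$ of (3.1) has $|\partial_if|<1/2$, and its oscillation on the cube is at most $n\log(2/\varepsilon)$.

The ellipsoid method [19] minimizes a convex function on a cube, to within a fraction $\eta$ of its oscillation, with $O(n^2\log(2n/\eta))$ evaluations of the function and its gradient. Within the stated count we thus obtain $f-\min f\le\varepsilon^4/512$.

The derivative $\partial_i^2f$ is the variance of a variable with values $\pm1/2$, so it is at most $1/4$. Hence $f-\min f\ge2(\partial_if)^2=(C_\Omega)_{ii}^2/2$, and $|(C_\Omega)_{ii}|\le\varepsilon^2/16$ for all $i$. At an index with $|t_i|=\tau$, (3.6) and (i) give

$$|(C_\Omega)_{ii}|\ge(1-\rho_*^2)\tau/2\ge\varepsilon\tau/2.$$

Therefore $\tau\le\varepsilon/8$, and (ii) yields $\rho(|C_\Omega|)\le\rho_*+4\tau\le\rho_*+\varepsilon/2$. □

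**Remark 3.2.** The procedure in (iii) can be run on any real matrix. Reject if it breaks down, and otherwise accept exactly when $I-|C_\Omega|$ has a nonnegative inverse. This test accepts every P-matrix with $\rho_*\le1-\varepsilon$, and it accepts only P-matrices with $\rho_*<1$. By comparison, recognizing all P-matrices is co-NP-complete [7].

In practice $M$ is often prescribed, so that systems with $\Omega+M$ are cheap. Condition (iv) of [10, Lemma 3.1] is a norm bound for

$$\Delta(\Omega)=\rho\big(2|F|+|C_\Omega(M)|\big).$$

Since $G=C_\Omega(M)+F$, we have $\mu_1\le\Delta$. Equality holds for every block Jacobi splitting, because $C_\Omega(M)$ and $F$ then have disjoint supports.

**Theorem 3.6.** *Let $A=M-N$, where $M$ is a P-matrix. If $\Delta(\Omega)<1$ for some $\Omega$, then $\Omega_*(M)$ minimizes $\Delta$ over all positive diagonal matrices, whatever $N$ is.*

**Proof.** Let $\theta=\Delta(\Omega_*(M))$. There is nothing to prove if $\theta=0$. Suppose $0<\theta\le1$, and let $v$ be a corresponding Perron vector. At the parameter $\Omega_*(M)$, consider

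$$y=C_{\Omega_*(M)}(M)\,u+F(x+u),\qquad|u|\le v,\quad|x+u|\le2v.$$

These pairs $(u,y)$ satisfy the hypothesis of Lemma 3.2. Pass to any other $\Omega$ by Lemma 2.3, which leaves $x+u$ unchanged. At the new parameter,

$$g\le\theta^{-1}|C_\Omega(M)|\,g+2|F|v\le\theta^{-1}\big(|C_\Omega(M)|+2|F|\big)g.$$

Hence $\Delta(\Omega)\ge\theta$.

It remains to exclude $\theta>1$. Take $\Omega$ with $\Delta(\Omega)<1$. Then $\rho(|C_\Omega(M)|)<1$, so $\rho_*(M)<1$ by Corollary 3.1. If $\theta>1$, replacing $N$ by $sN$ for a suitable $s\in(0,1)$ makes the value at $\Omega_*(M)$ equal to $1$. The value at $\Omega$ stays below $1$, which contradicts the first part. □

For M-splittings of M-matrices we can minimize $\mu_1$ and $\mu_2$ themselves. With $i'=\{1,\dots,n\}\setminus\{i\}$, define $\psi(\Omega)=\mathrm{diag}(\psi_i(\Omega))$ by

$$\psi_i(\Omega)=a_{ii}-M_{ii'}\big[(\Omega+M)_{i'i'}\big]^{-1}A_{i'i}.$$

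**Theorem 3.7.** *Let $A=M-N$ be an M-splitting of an M-matrix, and let $p\in\{1,2\}$. The iterates of $\psi$ starting from $O$ increase to a positive diagonal matrix $\Omega_M\le\mathrm{diag}(A)$, at which $G$ has zero diagonal. Moreover,*

$$\mu_p(M,\Omega_M)=\min_\Omega\mu_p(M,\Omega)<1.$$

*If $A=\widehat M-\widehat N$ is another M-splitting and $M\le\widehat M$, then $\mu_p(M,\Omega_M)\le\mu_p(\widehat M,\Omega_{\widehat M})$.*

**Proof.** Let $Z=(\Omega+M)^{-1}\ge O$. Then $F\ge O$, and $G=2Z\Omega-I+F$ is nonnegative off the diagonal. Block elimination gives

$$G_{ii}=Z_{ii}\,(\omega_i-\psi_i(\Omega)),\qquad Z_{ii}>0.$$

The function $\psi_i$ is continuous, nondecreasing and independent of $\omega_i$. It lies between the positive Schur complement $a_{ii}-A_{ii'}A_{i'i'}^{-1}A_{i'i}$ and $a_{ii}$. So the iterates increase to a fixed point $\Omega_M$, and $\Omega_M\le\Omega$ whenever $\Omega\ge\psi(\Omega)$.

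For every $\Omega\ge\psi(\Omega)$ we have $F,G\ge O$. The vector $h=A^{-1}e>0$ then satisfies $(F+G)h=h-2Ze<h$, so $\mu_p(M,\Omega)<1$. We continue in three steps.

I) Suppose $\mu_p(M,\Omega)<\theta<1$ and $\omega_i<\psi_i(\Omega)$. Let $\widetilde\Omega$ be obtained by raising $\omega_i$ to $\psi_i(\Omega)$, so that $\widetilde G_{ii}=0$. We show that $\mu_p(M,\widetilde\Omega)<\theta$.

Put $a=\theta^{-1}$ and $b=\theta^{-p}$, and choose $h>0$ with $(a|F|+b|G|)h<h$. In passing from $\widetilde\Omega$ to $\Omega$, Lemma 2.3 has $s=\varepsilon(y_i-u_i)e_i$ for some $\varepsilon>0$. Let $v$ agree with $h$, except that $v_i=h_i/(1+\varepsilon(b+1))$. Consider

$$y=\widetilde Fx+\widetilde Gu,\qquad|x|\le av,\quad|u|\le bv.$$

If $|y_i|\le v_i$, then $|s|\le h-v$. Hence $|x'|\le ah$ and $|u'|\le bh$, which gives $|y'|<h$.

Suppose some choice had $|y_i|\ge v_i$. We could scale it so that $y_i=v_i$, and then reset $u_i=-bv_i$ without changing $y_i$. This would give $y_i'=h_i$, a contradiction. So always $|y_i|<v_i$, and also $|y_j|=|y_j'|<v_j$ for $j\ne i$. Choosing the signs of $x$ and $u$ row by row yields $(a|\widetilde F|+b|\widetilde G|)v<v$, as required.

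II) Let $\mu=\mu_p(M,\Omega_M)$, and suppose that $\mu_p(M,\Omega)<\theta<\mu$ for some $\Omega$. Apply $\omega_i\leftarrow\max\{\omega_i,\psi_i(\Omega)\}$ cyclically. The resulting sequence is nondecreasing and bounded. Its limit satisfies $\Omega'\ge\psi(\Omega')$, hence $\Omega'\ge\Omega_M$. By I), $\mu_p(M,\Omega')\le\theta$.

Now put $a=\mu^{-1}$ and $b=\mu^{-p}$. At $\Omega_M$ there is a nonzero $v\ge0$ with $v=F(av)+G(bv)$. Passing to $\Omega'$ gives $s=(b-1)Ev$ with $O\le E\le\frac12I$. Therefore

$$y'=v+s,\qquad0\le x'=av+s\le ay',\qquad0\le u'=bv-s\le by'.$$

At $\Omega'$ we thus have $y'\le S_\mu y'$. So $\mu_p(M,\Omega')\ge\mu$, a contradiction.

III) Take $\Omega=\Omega_{\widehat M}$. From $M\le\widehat M$ we get $\psi(\Omega)\le\widehat\psi(\Omega)=\Omega$. Hence $F,G\ge O$ and $\mu:=\mu_p(M,\Omega)<1$. We may assume $\mu>0$. With $a=\mu^{-1}$ and $b=\mu^{-p}$, some nonzero $v\ge0$ satisfies

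$$(\Omega+M)v=aNv+b(\Omega-A)v.$$

Add the inequality $(\widehat M-M)v\le a(\widehat N-N)v$, and multiply by $(\Omega+\widehat M)^{-1}\ge O$. This gives $v\le(a\widehat F+b\widehat G)v$. Thus $\mu_p(\widehat M,\Omega)\ge\mu\ge\mu_p(M,\Omega_M)$. □

Write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular.

**Corollary 3.3.** *Let $A$ be an M-matrix. Over all AOR splittings $M=(D-\beta L)/\alpha$ with $0\le\beta\le\alpha\le1$, $\alpha>0$, and all positive diagonal $\Omega$, both $\mu_1$ and $\mu_2$ are minimized by $M=D-L$ and $\Omega=\Omega_M$. If $A$ is tridiagonal, or a five-point matrix in the natural ordering, the entries of $\Omega_M$ are*

$$\omega_i=a_{ii}-\sum_{j<i}\frac{a_{ij}a_{ji}}{\omega_j+a_{jj}},\qquad i=1,\dots,n.\tag{3.7}$$

**Proof.** These are M-splittings with $M\ge D-L$, so Theorem 3.7 applies. For $M=D-L$, the quantity $a_{ii}-\psi_i$ is a sum over cycles $i\to j_1\to\dots\to j_l\to i$ in the graph of $A$ with $i>j_1>\dots>j_l$. On the grid, each descending edge lowers the sum of the coordinates by one, and the closing edge raises it by one. Hence $l=1$, which gives (3.7). □

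**Remark 3.3.** In [10, Theorem 3.4], the Gauss–Seidel splitting with $\Omega=D$ is found to be quasi-optimal among $\Omega=\omega D$, $\omega\ge1$. For M-matrices, Corollary 3.3 confirms the splitting and gives the exact minimizer over all $\Omega$.

## 4. Numerical examples

All values below come from closed formulas. Let $A=D(I-J)$ be a P-matrix with diagonal part $D$, and suppose that $J^2=(1-\kappa)I$ with $\kappa>0$. Direct multiplication gives

$$C_{sD}=\frac{(s^2-\kappa)I+2sJ}{s^2+2s+\kappa},\qquad\Omega_*=\sqrt\kappa\,D,\qquad\rho_*=\frac{\rho(|J|)}{1+\sqrt\kappa}.\tag{4.1}$$

**Example 4.1.** Every P-matrix of order two has this form, with $\kappa=\det A/(a_{11}a_{22})$. Thus

$$\rho_*^2=\frac{|1-\sqrt\kappa|}{1+\sqrt\kappa}<1.$$

As $\kappa\to0$, we have $\rho_*=1-\sqrt\kappa+O(\kappa)$, whereas $\mu_1(A,D)=1-\kappa+O(\kappa^2)$. So the gain over $\Omega=D$ is unbounded, even for M-matrices.

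**Example 4.2.** Let $B_t=\begin{pmatrix}1&-t\\t&1\end{pmatrix}$ with $t>1$. By (4.1), $\rho(|C_{sI}(B_t)|)<1$ exactly when

$$t-1<s<\frac{1+t^2}{t-1}.$$

For $A=B_2\oplus B_7$, the two intervals $(1,5)$ and $(6,25/3)$ are disjoint. Changing the splitting does not help, because $(|F|+|G|)h<h$ with $h>0$ implies $|C_\Omega|h\le(I-|F|)^{-1}|G|h<h$. Hence (1.2) fails for every splitting when $\Omega$ is a multiple of $I=D$. However,

$$\Omega_*=\mathrm{diag}(\sqrt5,\sqrt5,\sqrt{50},\sqrt{50}),\qquad\rho_*=\frac7{1+\sqrt{50}}\approx0.867.$$

**Example 4.3.** Let $H$ be a Hadamard matrix of order $m\ge2$, and let

$$A=\begin{pmatrix}I&-tH\\-tH^{\mathrm T}&I\end{pmatrix},\qquad0<t<1/\sqrt m.$$

This matrix is symmetric positive definite, with $\kappa=1-mt^2$ and $\rho(|J|)=mt$. It is an $H_+$-matrix exactly when $t<1/m$, and $\rho_*<1$ exactly when $t<2/(m+1)$.

At $t=2/(m+1)$, the spectral condition number of $A$ tends to $1$ as $m\to\infty$. Nevertheless, no separable scheme contracts in a block maximum norm, and no pair $(M,\Omega)$ has $R_1<1$. Method 2.1 with $(A,\Omega_*)$ still converges, since $\|C_*\|_2=1/\sqrt m$. The restriction on the norm in Theorem 3.2 is therefore essential.

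**Example 4.4.** Let $A=\begin{pmatrix}1&-1\\-1&3\end{pmatrix}$. Formulas (3.7) and (4.1) give the following values.

| Choice | $M$ | $\Omega$ | $\mu_1$ |
|---|---|---|---|
| [10, Theorem 3.4] | $D-L$ | $\mathrm{diag}(1,3)$ | $1/2$ |
| Corollary 3.3 | $D-L$ | $\mathrm{diag}(1,5/2)$ | $(1+\sqrt{89})/22\approx0.474$ |
| Theorem 3.3 | $A$ | $\sqrt{2/3}\,\mathrm{diag}(1,3)$ | $\sqrt3-\sqrt2\approx0.318$ |

In all three cases $F,G\ge O$. These values are therefore the actual worst-case asymptotic factors of Method 2.1, attained when the solution is positive.

## 5. Concluding remarks

For a P-matrix $A$, the single number $\rho_*(A)$ decides whether the spectral radius condition can be met, and whether any separable scheme contracts in a block maximum norm. When $\rho_*(A)<1$, it is the infimum of the contraction constants, and the modulus iteration whose matrix has zero diagonal realizes that infimum. Two problems are left open: minimizing $\mu_1$ for a prescribed splitting with arbitrary signs, and finding the corresponding threshold when several complementary pairs are treated jointly.
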